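# The Asymptotically Optimal Ratio of Block Semidefinite Approximations for Moment-Based Distributionally Robust Optimization with Many Affine Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment-based distributionally robust optimization (DRO), with $m$ random parameters and a cost that is the maximum of $K$ affine pieces, can be written with semidefinite constraints of order $m+1$. The vector splitting of Cheramin, Cheng, Jiang, and Pan lowers the order to $m/P+1$. It loses a factor of at most $\sqrt P$ when the pieces are nonnegative at the mean. We determine how far this guarantee can be improved when $K\ge m$ and $m\to\infty$. If the block order $b<m$ and the number of pieces $K$ are both proportional to $m$, the optimal ratio is asymptotically
$$\sqrt{\frac{mK}{b\,(m+K-b)}}.$$
A polynomial-size formulation that splits the pieces as well as the random vector attains it. No formulation of the worst-case cost with at most $\exp(m^{c_0})$ blocks of order $b$ does asymptotically better, whatever auxiliary variables it uses. Here $c_0>0$ is an absolute constant. For $K=m$, the ratio $\sqrt P$ improves to $P/\sqrt{2P-1}$. When $K/m\to\infty$, it is optimal in this class, including its constant.

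**Key words:** distributionally robust optimization, moment information, vector splitting, semidefinite programming, extended formulations, random matrices

## 1. Introduction

DRO chooses a decision against the worst distribution in an ambiguity set. For the moment-based set of Delage and Ye (2010) and a piecewise linear cost, the resulting problem is a semidefinite program (SDP). Its matrix constraints grow with the dimension of the uncertainty, which has prompted a search for approximations with smaller blocks.

Cheng et al. (2018) obtain smaller blocks from principal components. Jiang et al. (2023) optimize the retained subspace, which can recover the exact value but makes the problem nonconvex. Cheramin et al. (2022) introduce *vector splitting*, which cuts the random vector into $P$ parts and bounds the second moment of each part separately. Under a sign condition, their Proposition 7 bounds the loss by a factor $\sqrt P$, and their Example 1 attains this factor. The worst-case cost in that example is a Euclidean norm, which has an exact formulation with blocks of order two. The example therefore leaves open whether a different formulation with the same block order could do better.

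Answering this requires bounds for arbitrary extended formulations. The closest results are those of Fawzi (2021) and Song and Parrilo (2021), who bound the number of linear or small semidefinite constraints needed to approximate the positive semidefinite (PSD) cone. Their bounds for extended formulations are constant once the block order is a fixed fraction of the dimension, as it is for vector splitting with fixed $P$. In that regime, Song and Parrilo obtain exponential bounds only for approximations that test a matrix on a list of subspaces. Lee et al. (2015), Kothari and Lin (2026), and Pelleriti and Pokutta (2026) bound the total size of SDPs for hard combinatorial problems. Our problem has an exact SDP of polynomial size, so a lower bound must distinguish between block orders that differ by a constant factor.

This paper makes three contributions. All are asymptotic in $m$ and concern blocks whose order is a fixed fraction of $m$.

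1. We construct *two-sided splitting*. For $m\le K=O(m)$, it improves the ratio of vector splitting by a constant factor, under the same sign condition and with the same block order.
2. We prove a matching lower bound for all formulations of the worst-case cost with at most $\exp(m^{c_0})$ blocks.
3. We deduce that $\sqrt P$ cannot be improved within this class when $K/m\to\infty$.

These results concern what formulations can express. Two-sided splitting uses many more blocks than vector splitting, and we make no claim about running time.

The lower bound borrows several ideas. Testing a signed density against low-degree squares follows Lee et al. (2015), and the truncated expansion that defines our density resembles pseudo-calibration (Barak et al. 2019). We also use the rescaling idea of Briët et al. (2015) and a planting argument in the manner of Achlioptas and Coja-Oghlan (2008).

Section 2 states the main theorem and analyzes two-sided splitting. Section 3 proves the lower bound, and Section 4 concludes. The longer proofs are in the appendices.

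**Notation.** We write $[K]=\{1,\dots,K\}$ and $A\bullet B=\operatorname{tr}(A^\top B)$. The Euclidean and operator norms are both $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a random quantity, $\|\cdot\|_p$ is the $L^p$ norm of its norm. Positive and negative parts are $(\cdot)_+$ and $(\cdot)_-$. The letter $c$ denotes positive constants that may change from line to line. These and the constants in $O(\cdot)$ may depend on fixed parameters, but not on $m$.

## 2. Moment-based Ambiguity Set

Given $\Sigma\succ0$, $\gamma_1\ge0$, and $\gamma_2\ge1$, let $\mathcal D$ contain the distributions on $\mathcal S\subseteq\mathbb R^m$ with
$$(\mathbb E\xi-\mu)^\top\Sigma^{-1}(\mathbb E\xi-\mu)\le\gamma_1,\qquad \mathbb E(\xi-\mu)(\xi-\mu)^\top\preceq\gamma_2\Sigma .$$
The DRO problem minimizes the worst-case cost $Z(x)=\sup_{\mathbb P\in\mathcal D}\mathbb E_{\mathbb P}f(x,\xi)$ over a set $\mathcal X$.

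**Assumption 1.** *The cost is $f(x,\xi)=\max_{k\in[K]}\{y_k^0(x)+y_k(x)^\top\xi\}$, with $y_k^0$ and $y_k$ affine. The support $\mathcal S=\{\xi:L\xi\le l\}$ has $n_0\ge0$ inequalities and contains $\mu$ in its interior.*

By Proposition 1 of Cheramin et al. (2022),
$$Z(x)=\inf_{s,q,Q,\ \lambda_k\ge0}\left\{s+\gamma_2\operatorname{tr}Q+\sqrt{\gamma_1}\|q\|\ :\ \begin{bmatrix}t_k&a_k^\top\\a_k&Q\end{bmatrix}\succeq0\quad\forall k\in[K]\right\},\tag{1}$$
where
$$t_k=s-y_k^0(x)-y_k(x)^\top\mu-\lambda_k^\top(l-L\mu),\qquad a_k=\tfrac12\big(q+\Sigma^{1/2}(L^\top\lambda_k-y_k(x))\big).$$
Their guarantee for vector splitting applies at decisions that satisfy the sign condition
$$y_k^0(x)+y_k(x)^\top\mu\ge0\qquad\forall k\in[K].\tag{2}$$

### 2.1. Formulations with Small Blocks

**Definition 1.** An *$(N,b)$-formulation* is a function $\widehat Z(x)$ obtained by minimizing an affine objective over auxiliary variables. The constraints are affine equations and at most $N$ linear matrix inequalities of order at most $b$, all jointly affine in $x$ and the auxiliary variables. The formulation has *ratio $\alpha$* if $\widehat Z\ge Z$ everywhere and $\widehat Z(x)\le\alpha Z(x)$ whenever (2) holds.

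The coefficients may depend arbitrarily on $\mathcal D$ and $f$. The guarantee is pointwise in $x$, so the formulation can be combined with any $\mathcal X$. Vector splitting into $P$ equal parts has $b=m/P+1$ and ratio $\sqrt P$.

**Theorem 1.** *Let $m\to\infty$ with $K\ge m$, $b/m\to\beta\in(0,1)$, and $m/K\to\kappa\in(0,1]$. Put*
$$\alpha^*=\big(1-(1-\beta)(1-\kappa\beta)\big)^{-1/2}.$$
*There is an absolute constant $c_0>0$ such that the following hold for every $\epsilon>0$ and all sufficiently large $m$.*

*(i) Every instance satisfying Assumption 1 has an $(N,b)$-formulation with ratio $\alpha^*+\epsilon$ and $N=O(m^3\log m+Kn_0)$.*

*(ii) For all $\gamma_1\ge0$ and $\gamma_2\ge1$, the instance*
$$\mathcal S=\mathbb R^m,\quad\mu=0,\quad\Sigma=I,\quad f(x,\xi)=\max_{k\in[K]}x_k^\top\xi,\quad x=(x_1,\dots,x_K)^\top\in\mathbb R^{K\times m}\tag{3}$$
*has no $(N,b)$-formulation with ratio $\alpha^*-\epsilon$ and $N\le\exp(m^{c_0})$.*

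The number $(\alpha^*)^2$ is the limit of $mK/(b(m+K-b))$. This is the dimension of the space of $K\times m$ matrices divided by the dimension of the set of those with rank $b$. For $\beta=1/P$ we get $\alpha^*=P/\sqrt{P+\kappa(P-1)}$. Table 1 evaluates this for the values of $P$ tested by Cheramin et al.

**Table 1.** Optimal asymptotic ratio with blocks of order $m/P+1$

| $P$ | $K=m$ | $K=2m$ | $K=10m$ | Vector splitting |
|---|---|---|---|---|
| 2 | 1.155 | 1.265 | 1.380 | 1.414 |
| 4 | 1.512 | 1.706 | 1.929 | 2.000 |
| 5 | 1.667 | 1.890 | 2.152 | 2.236 |

**Corollary 1.** *Fix an integer $P\ge2$ and $\epsilon>0$, and let $K/m\to\infty$. For large $m$, instance (3) has no $(N,m/P+1)$-formulation with ratio $\sqrt P-\epsilon$ and $N\le\exp(m^{c_0})$.*

*Proof.* Adding the equations $x_k=x_1$ for $k>\lceil m/\kappa\rceil$ gives a formulation for $\lceil m/\kappa\rceil$ pieces. Apply Theorem 1(ii) with a small fixed $\kappa$. □

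### 2.2. Two-Sided Splitting based Upper Bound

In vector splitting, each block involves one piece and many coordinates. We give up some coordinates so that a block can involve many pieces. Fix $0<\sigma<\sigma'<1$, $0<\tau<\tau'<1$, and an angle $\vartheta$ with
$$0<\vartheta<\arcsin\sqrt\sigma+\arcsin\sqrt\tau<\pi/2 .$$
The next two lemmas supply the groups of pieces and the subspaces. In both, $m$ is large and $U\in\mathbb R^{K\times m}$ denotes a matrix with $U^\top U=I$ and rows $u_k^\top$.

**Lemma 1.** *There are a constant $M\ge1$ and a family $\mathcal F$ of $O(K)$ subsets of $[K]$, each of size at most $\sigma'K$, with the following property. For every $U$, there are a subfamily $\mathcal F_U$, weights $w_{S,k}\in[M^{-1/2},M^{1/2}]$, and a number $\Omega>0$ such that*
$$\sum_k(w_{S,k}-1)^2\|u_k\|^2\le\tau m\qquad\forall S\in\mathcal F_U,$$
$$\sum_{S\in\mathcal F_U}w_{S,k}^2=\Omega,\qquad\sum_{S\in\mathcal F_U:\,k\in S}w_{S,k}^2\ge\Omega\sin^2\vartheta\qquad\forall k\in[K].$$

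*Proof.* Deferred to Appendix A.1. □

**Lemma 2.** *There are $O(m^2\log m)$ matrices $T_i\in\mathbb R^{m\times\lceil\tau'm\rceil}$ with the following property. If $H$ is symmetric and $T_i^\top HT_i\succeq0$ for all $i$, then $\operatorname{tr}(WHW^\top)\ge0$ for every $W$ such that $M^{-1}I\preceq W^\top W\preceq MI$ and $\|W-U\|_F^2\le\tau m$ for some $U$.*

*Proof.* Deferred to Appendix A.2. □

Put $\alpha=1/\sin\vartheta$, and let $A_S$ have rows $a_k^\top$ for $k\in S$. *Two-sided splitting* replaces the matrix constraints of (1) by
$$\begin{bmatrix}G_S&\alpha A_ST_i\\ \alpha T_i^\top A_S^\top&T_i^\top QT_i\end{bmatrix}\succeq0,\qquad (G_S)_{kk}=t_k\qquad\forall S\in\mathcal F,\ k\in S,\ \forall i.\tag{4}$$
Each group has one new symmetric matrix variable $G_S$, shared by all indices $i$. Let $\widehat Z(x)$ be the resulting value.

### 2.3. Upper Bound Quality

**Proposition 1.** *Under Assumption 1, two-sided splitting has ratio $\alpha=1/\sin\vartheta$.*

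*Proof.* We first show that $\widehat Z\ge Z$. Take a solution of (4). By increasing $s$ by an arbitrarily small amount, we may assume that every $G_S\succ0$. The sets in $\mathcal F$ cover $[K]$, so every $t_k>0$.

Put $N_S=\alpha^2A_S^\top G_S^{-1}A_S$. Then $N_S\succeq0$, and $N_S\succeq\alpha^2a_ka_k^\top/t_k$ for $k\in S$. Schur complements give $T_i^\top(Q-N_S)T_i\succeq0$ for all $i$. For any $U$ and $S\in\mathcal F_U$, apply Lemma 2 to the matrix $W$ with rows $w_{S,k}u_k^\top$:
$$\sum_kw_{S,k}^2\,u_k^\top Qu_k\ \ge\ \alpha^2\sum_{k\in S}w_{S,k}^2\frac{(a_k^\top u_k)^2}{t_k}.$$
Summing over $\mathcal F_U$ and using Lemma 1 gives
$$\operatorname{tr}Q\ge\sum_k(a_k^\top u_k)^2/t_k.\tag{5}$$
Since $K\ge m$, every $K\times m$ contraction is a convex combination of matrices with orthonormal columns. By convexity, (5) therefore holds whenever $\sum_ku_ku_k^\top\preceq I$.

SDP duality gives
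$$\min\{\operatorname{tr}Q':Q'\succeq a_ka_k^\top/t_k\ \forall k\}=\max\Big\{\sum_ka_k^\top Y_ka_k/t_k:\ Y_k\succeq0,\ \sum_kY_k=I\Big\}.$$
Take $u_k=Y_ka_k/(a_k^\top Y_ka_k)^{1/2}$, or zero if the denominator vanishes. Then $u_ku_k^\top\preceq Y_k$, so (5) bounds the maximum by $\operatorname{tr}Q$. Replacing $Q$ by a minimizer $Q'$ gives a solution of (1) with no larger cost.

Now assume (2) and take a solution of (1). Let $A$ have rows $a_k^\top$. Each $a_k$ lies in the range of $Q$ and satisfies $a_k^\top Q^\dagger a_k\le t_k$. Replace $(s,Q)$ by $(\alpha s,\alpha Q)$. By (2) and $L\mu\le l$, each new $t_k$ is at least $\alpha$ times the old one. Hence (4) holds with $G_S$ equal to $\alpha A_SQ^\dagger A_S^\top$ plus a nonnegative diagonal matrix, where $Q$ is the old matrix. The new cost is at most $\alpha$ times the old cost. □

*Proof of Theorem 1(i).* Define
$$\sigma_0=\frac{\kappa^2\beta(1-\beta)}{1+\kappa-2\kappa\beta},\qquad\tau_0=\frac{\beta(1-\kappa\beta)}{1+\kappa-2\kappa\beta}.$$
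Direct calculation gives $\sigma_0/\kappa+\tau_0=\beta$ and
$$\sqrt{(1-\sigma_0)(1-\tau_0)}-\sqrt{\sigma_0\tau_0}=\sqrt{(1-\beta)(1-\kappa\beta)}.$$
Thus $\arcsin\sqrt{\sigma_0}+\arcsin\sqrt{\tau_0}$ is acute and has sine $1/\alpha^*$.

Choose $\sigma<\sigma'<\sigma_0$, $\tau<\tau'<\tau_0$, and $\vartheta$ so that $1/\sin\vartheta\le\alpha^*+\epsilon$. For large $m$, the blocks in (4) have order at most $\sigma'K+\lceil\tau'm\rceil\le b$. There are $O(m^3\log m)$ of them. The norm $\|q\|$ needs $m$ blocks of order two, and the constraints $\lambda_k\ge0$ need $Kn_0$ blocks of order one. □

## 3. Lower Bound for All Formulations

We now prove Theorem 1(ii). Fix $1<\rho<\alpha^*$. We build a signed density that stretches a random decision by the factor $\rho$, and show that blocks of order $b$ cannot detect that it is signed.

### 3.1. A Signed Density

Let $\omega=(J,O)$, where $J$ is a uniformly random $m$-subset of $[K]$ and $O$ is an independent Haar-distributed matrix in $SO(m)$. Let $U_\omega\in\mathbb R^{K\times m}$ contain the rows of $O$ in the positions $J$ and zeros elsewhere.

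Put $d=\lceil\log^2m\rceil$ and $n=(K+m)d$. Let $g=(X,Y)\in\mathbb R^{K\times d}\times\mathbb R^{m\times d}=\mathbb R^n$ be standard Gaussian and independent of $\omega$. Define
$$C_0=\rho\begin{bmatrix}0&U_\omega\\U_\omega^\top&0\end{bmatrix},\qquad C=C_0\otimes I_d,\qquad\Delta=\tfrac12\sum_{i,j}C_{ij}\partial_i\partial_j .$$
If $I+C$ were a covariance matrix, the corresponding expectation of a polynomial $F$ would be $\mathbb E_ge^\Delta F$. We keep two orders of this expansion and center the second:
$$\widetilde{\mathbb E}_\omega F=\mathbb E_g\Big[F+\Delta F+\tfrac12\big(\Delta^2-\mathbb E_O\Delta^2\big)F\Big].$$
Gaussian integration by parts gives $\widetilde{\mathbb E}_\omega F=\mathbb E_g[W_\omega F]$. Here $W_\omega(g)$ is a polynomial of degree at most four with $\|W_\omega\|_2\le m^{O(1)}$, and
$$\mathbb E_gW_\omega=1,\qquad\mathbb E_\omega W_\omega=1,\qquad\mathbb E_g[W_\omega XY^\top]=\rho d\,U_\omega.\tag{6}$$

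### 3.2. Positivity on Small Blocks

The matrix $I+C_0$ is indefinite. The first step shows that it is nevertheless PSD, with high probability, on any fixed subspace of dimension about $b$. This is where $\alpha^*$ enters.

**Lemma 3.** *There is $\beta'>\beta$ such that, for large $m$ and every subspace of $\mathbb R^{K+m}$ of dimension at most $\beta'm$, the matrix $I+C_0$ is PSD on that subspace with probability at least $1-e^{-cm}$.*

*Proof.* Deferred to Appendix B.1. □

For coordinate subspaces, the threshold is the edge of the law of Wachter (1980). The lemma also covers subspaces that mix the two groups of coordinates. The next step passes from linear functions to polynomials without any loss in the dimension.

**Proposition 2.** *There is an absolute constant $c_1>0$ with the following property. Let $p$ and $D$ be integers with $\log m\le p\le m^{c_1}$ and $1\le D\le m^{c_1}$. Let $V$ be a fixed space of $\mathbb R^b$-valued polynomials in $g$ of degree at most $D$, with $\dim V\le b$ and the Gaussian $L^2$ inner product. Uniformly in these choices, the extreme eigenvalues of the quadratic form $\mathcal Q(f)=\widetilde{\mathbb E}_\omega[f^\top f]$ on $V$ satisfy*
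$$\|(\lambda_{\min})_-\|_p=o(1),\qquad\|(\lambda_{\max})_+\|_p=O(pdD).$$

*Proof.* Deferred to Appendix B.2. □

The second bound grows only linearly in $D$. This allows us to remove the degree restriction.

**Proposition 3.** *Fix $\varepsilon>0$, put $p=\lceil m^{c_1/5}\rceil$, and let $m$ be large. Let $G(\omega)$ be a random matrix of order at most $b$ with $0\preceq G\preceq e^pI$ and $\mathbb EG=I$. Then $\Psi(g)=\mathbb E_\omega[W_\omega(g)G(\omega)]$ satisfies*
$$\mathbb E_g\operatorname{tr}(\Psi(g)+\varepsilon I)_-\le e^{-p}.$$

*Proof.* Put $\ell=p^4$ and $D=4\ell$. Let $\nu$ be the expected spectral distribution of $\Psi(g)$. For a real polynomial $\varphi$ of degree at most $\ell$, apply Proposition 2 to the span of the columns of $\varphi(\Psi)$. With $S=\mathbb E_g\varphi(\Psi)^2$, we have
$$\lambda_{\min}S\preceq\widetilde{\mathbb E}_\omega\varphi(\Psi)^2\preceq\lambda_{\max}S,\qquad \mathbb E_g\operatorname{tr}\big(\Psi\varphi(\Psi)^2\big)=\mathbb E_\omega\big[G\bullet\widetilde{\mathbb E}_\omega\varphi(\Psi)^2\big].$$
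The hypotheses give $\|G\bullet S\|_{p/(p-1)}\le e\operatorname{tr}S$. By Hölder's inequality, for some $B=O(pdD)$ with $B\ge p$,
$$-\frac\varepsilon2\int\varphi^2\,d\nu\le\int y\,\varphi(y)^2\,d\nu\le B\int\varphi^2\,d\nu .$$

Let $\mathcal J$ be multiplication by $y$, compressed to the polynomials of degree at most $\ell$ in $L^2(\nu)$. Its spectrum lies in $[-\varepsilon/2,B]$, and $\varphi(\mathcal J)1=\varphi$. Hence $\int\varphi^2d\nu\le\max_{[-\varepsilon/2,B]}\varphi^2$. In particular, $\int y^2d\nu\le B^2$.

The degree-$\ell$ Chebyshev polynomial of this interval is bounded by one on the interval. For $y\le-\varepsilon$, its absolute value is at least $\frac12\exp(\ell\sqrt{\varepsilon/B})$. Therefore
$$\nu((-\infty,-\varepsilon])\le4\exp\big(-c\,p^{3/2}/\sqrt d\big).$$
By Cauchy–Schwarz, the expectation in the statement is at most $bB\,\nu((-\infty,-\varepsilon])^{1/2}\le e^{-p}$. □

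### 3.3. Proof of Theorem 1(ii)

Put $c_0=c_1/6$. Suppose that (3) has an $(N,b)$-formulation with $N\le\exp(m^{c_0})$ and a fixed ratio $\alpha<\alpha^*$. Condition (2) holds for every $x$, so $\alpha\ge1$. Choose $\rho\in(\alpha,\alpha^*)$. Choose $\varepsilon\in(0,1)$ so that $\alpha'=(1+2\varepsilon)\alpha$ satisfies $(1+\varepsilon)\alpha'<\rho$.

*Valid inequalities.* Let $u_k^\top$ be the rows of $U_\omega$, and let $\bar u$ be their average over $J$. Define
$$\mathcal L_\omega(x)=m^{-1/2}\sum_{k\in J}x_k^\top(u_k-\bar u).$$
The uniform distribution on the points $\sqrt{\gamma_2m}(u_k-\bar u)$, $k\in J$, belongs to $\mathcal D$, as does its reflection. Hence $|\mathcal L_\omega(x)|\le Z(x)/\sqrt{\gamma_2}$.

*Test decisions.* Put $x(g)=XY^\top/(d\sqrt m)$. Let $\mathcal G$ be the event that every row of $X$ and $Y$ has squared norm at most $(1+\varepsilon)d$. Its complement has probability at most $(K+m)e^{-cd}$, which is smaller than every fixed power of $1/m$.

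Every distribution in $\mathcal D$ satisfies $\mathbb E\|Y^\top\xi\|\le\sqrt{\gamma_2}\|Y\|_F$. Thus $Z(x(g))\le(1+\varepsilon)\sqrt{\gamma_2}$ on $\mathcal G$. Since $\mathcal L_\omega(U_\omega)=(m-1)/\sqrt m$, (6) gives
$$\mathbb E_{g,\omega}\Big[(W_\omega+\varepsilon)\mathbf 1_{\mathcal G}\big(\alpha'-\mathcal L_\omega(x(g))\big)\Big]=(1+\varepsilon)\alpha'-\rho+o(1)\le-c.\tag{7}$$
The contribution of the complement of $\mathcal G$ is $o(1)$ by Cauchy–Schwarz.

*Factorization.* Add to the formulation the constraint that its objective is at most $\alpha'\sqrt{\gamma_2}$. The resulting set contains a lift of $x(g)$ for every $g\in\mathcal G$, and $|\mathcal L_\omega|\le\alpha'$ on it. Restrict to its affine hull, and compress each block to its range at a relative interior point. Slater's condition then holds, and conic duality gives the standard factorization (Gouveia et al. 2013)
$$\mathbf 1_{\mathcal G}\big(\alpha'-\mathcal L_\omega(x(g))\big)=\sum_{i=1}^{N+2}F_i(g)\bullet G_i(\omega).$$
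The factors are PSD of order at most $b$, and $F_i=0$ outside $\mathcal G$. Semialgebraic selection makes them measurable. Every summand lies in $[0,2\alpha']$.

*Rescaling.* Fix $i$ and drop the index. Compress both factors to the span of the ranges of the $G(\omega)$, which makes the $F(g)$ bounded. Then compress to the span of the ranges of the $F(g)$. By a congruence, make $I$ a maximum-determinant element of the closed convex hull of the $F(g)$, and apply the inverse congruence to $G$. First-order optimality gives $\operatorname{tr}F\le b$. Pairing $G$ with $I$ gives $\operatorname{tr}G\le2\alpha'$.

Put $\eta=1/(Nm^2)$ and $\bar G=\mathbb EG+\eta I$. Proposition 3 applies to $\bar G^{-1/2}(G+\eta I)\bar G^{-1/2}$. With the corresponding $\Psi$,
$$\begin{aligned}\mathbb E[(W_\omega+\varepsilon)F\bullet G]&=\mathbb E_g\big[\bar G^{1/2}F\bar G^{1/2}\bullet(\Psi+\varepsilon I)\big]-\eta(1+\varepsilon)\mathbb E\operatorname{tr}F\\&\ge-b(2\alpha'+1)e^{-p}-2\eta b .\end{aligned}$$
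Summing over $i$ shows that the left side of (7) is at least $-o(1)$, a contradiction. □

**Remark 1.** Cheramin et al. also study a set that combines the second-moment constraint with an $\ell_1$-Wasserstein ball of radius $R_0$ around a distribution $\mathbb P_0$. For instance (3) and $R_0\ge m\sqrt{\gamma_2}+\mathbb E_{\mathbb P_0}\sum_j|\xi_j|$, the ball is redundant. The combined set is then $\mathcal D$ with $\gamma_1=\gamma_2$, so Theorem 1(ii) and Corollary 1 apply to it.

## 4. Conclusions

We determined the best asymptotic ratio of formulations with at most $\exp(m^{c_0})$ blocks, for costs with at least $m$ pieces and blocks of order proportional to $m$. Vector splitting attains this ratio when the pieces greatly outnumber the random parameters. When the two numbers are comparable, grouping the pieces gives a strictly better ratio, and two-sided splitting is optimal.

Two questions remain open. For $K<m$, repeating pieces gives the guarantee for $K=m$, but we do not identify the optimum. We also do not know whether the improved ratio can be reached with as few blocks as vector splitting uses.

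## Appendix A: Supplement to Section 2

### A.1. Proof of Lemma 1

Consider the disc of radius $\sqrt\tau$ centered at $(\sqrt{1-\sigma},\sqrt\sigma)$. The ray at angle $\arcsin\sqrt\sigma+\arcsin\sqrt\tau$ is tangent to it. Choose an interior point $(\sqrt{1-\sigma}\,w_0,\sqrt\sigma\,w_1)$ near the point of tangency. Then $w_0,w_1>0$ and, for some $\tau_1<\tau$,
$$(1-\sigma)(w_0-1)^2+\sigma(w_1-1)^2<\tau_1,\qquad\frac{\sigma w_1^2}{(1-\sigma)w_0^2+\sigma w_1^2}>\sin^2\vartheta .$$

Let $S$ contain each $k$ independently with probability $\sigma$. Put $\bar w_{S,k}=w_1$ for $k\in S$ and $\bar w_{S,k}=w_0$ otherwise. The numbers $\|u_k\|^2$ lie in $[0,1]$ and sum to $m$. By Chebyshev's inequality, uniformly in $U$, the events
$$|S|\le\sigma'K,\qquad\sum_k(\bar w_{S,k}-1)^2\|u_k\|^2\le\tau_1m\tag{8}$$
have probability $1-o(1)$.

These events and the events $k\in S$ are halfspaces in the indicator vector of $S$. Halfspaces in $\mathbb R^K$ have Vapnik–Chervonenkis (VC) dimension $K+1$. For fixed $\eta>0$, some list of $O(K)$ sets therefore reproduces all halfspace probabilities within $\eta$ (Vapnik and Chervonenkis 1971).

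Let $\mathcal F$ contain the listed sets that satisfy the first condition in (8), and let $\mathcal F_U$ contain those that satisfy both. Repetitions are allowed. Each $k$ lies in a fraction $\sigma+O(\eta)$ of $\mathcal F_U$. Multiply $\bar w_{S,k}$ by a factor $1+O(\eta)$, independent of $S$, so that its mean square over $\mathcal F_U$ is exactly $(1-\sigma)w_0^2+\sigma w_1^2$. For small $\eta$, these weights have all the required properties. □

### A.2. Proof of Lemma 2

Put $t=\lceil\tau'm\rceil$. Call $H$ *violating* if $\operatorname{tr}(WHW^\top)<0$ for some $W$ as in the lemma. We claim that, for large $m$, every violating $H$ satisfies $\Pr(T^\top HT\succeq0)\le1/2$, where $T\in\mathbb R^{m\times t}$ is standard Gaussian.

The claim implies the lemma. Whether $T^\top HT\succeq0$ is decided by the signs of $t$ polynomials of degree at most $t$ in the entries of $H$. The sets $\{T:T^\top HT\not\succeq0\}$ therefore have VC dimension $O(m^2\log m)$ (Goldberg and Jerrum 1995). By the net theorem of Haussler and Welzl (1987), some $O(m^2\log m)$ matrices meet every such set of probability at least $1/2$.

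*Reduction to bounded matrices.* Suppose that the claim fails along a sequence. Rotate so that $H=\operatorname{diag}(h_1,\dots,h_m)$ with $h_1\ge\dots\ge h_m$. Let $w_i$ be the norm of column $i$ of $W$. Then
$$\sum_ih_iw_i^2<0,\qquad\sum_i(w_i-1)^2\le\tau m,\qquad M^{-1}\le w_i^2\le M .$$
Put $j=\lfloor(\tau'-\tau)m/2\rfloor$, $m'=m-j$, and $t'=t-j$. Intersect the range of $T$ with the span of the last $m'$ coordinates. This shows that $H'=\operatorname{diag}(h_{j+1},\dots,h_m)$ is PSD on a uniformly random $t'$-dimensional subspace with probability greater than $1/2$.

If $h_j\le0$, this forces $H'=0$ and $H\succeq0$, which is impossible. We may thus scale so that $h_j=1$. The normalized projection of the last coordinate vector onto the random subspace has squared last entry $t'/m'+o(1)$ in probability. Hence $h_m\ge-2m'/t'$, and $H'$ is bounded.

Put $\eta=(\tau'-\tau)/(5M^2)$ and $h_i'=h_i+\eta$. For large $m$,
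$$\sum_{i>j}h_i'w_i^2<-j/M+\eta Mm<0.\tag{9}$$
Let $T'\in\mathbb R^{m'\times t'}$ be standard Gaussian. Since $a=\lim m'/t'>1$, we have $T'^\top(H'+\eta I)T'/t'\succeq cI$ with probability at least $1/3$.

*The limiting equation.* Pass to a subsequence along which the empirical law of $(h_i')_{i>j}$ converges to a law $\mu_0$. We use the Marčenko–Pastur theorem for real weights (Silverstein and Bai 1995). It says that the spectral law of $T'^\top(H'+\eta I)T'/t'$ converges in probability to a deterministic law $\nu$, and that $z(y)=\big(\int(u-y)^{-1}d\nu(u)\big)^{-1}$ satisfies
$$\psi(z(y))=y\quad(\operatorname{Im}y>0),\qquad\text{where}\quad\psi(z)=a\int\frac{hz}{h+z}\,d\mu_0(h)-z .$$

The law $\nu$ has compact support in $[c,\infty)$. Thus $z(y)$ is analytic near $(-\infty,0]$ and has negative derivative there. It maps this half-line onto $[z_0,\infty)$, where $z_0=z(0)>0$. Its local inverses continue $\psi$ analytically across $[z_0,\infty)$, with real values on the real axis. By Stieltjes inversion, $\mu_0$ has no mass in a neighborhood of $(-\infty,-z_0]$. The equation $\psi(z_0)=0$ now gives
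$$a\int\frac h{h+z_0}\,d\mu_0(h)=1 .$$

For $h>-z_0$ and all real $w$, we have $hw^2+z_0(w-1)^2\ge z_0h/(h+z_0)$. All but $o(m)$ of the $h_i'$ exceed $-z_0+c$, and the remaining terms are bounded. Summing gives
$$\sum_{i>j}h_i'w_i^2\ge z_0(t'-\tau m)-o(m)>0,$$
which contradicts (9). □

## Appendix B: Supplement to Section 3

### B.1. Proof of Lemma 3

The proof compares a truncated Gaussian integral with its boundary contribution. If the boundary contribution is small, the quadratic form in the exponent must be positive definite. Steps 1 and 2 decide where to truncate.

Put $r=\rho^{-2}$. Since $1<\rho<\alpha^*$, we can choose $\beta<\beta'<\beta''<1$ with
$$1-(1-\beta'')(1-\kappa\beta'')<r<1 .$$
Parametrize the subspace isometrically by $z\mapsto(\bar B_1z,B_2z)\in\mathbb R^K\times\mathbb R^m$. Let $B_1$ consist of the rows of $\bar B_1$ in $J$. Put $A_i=B_i^\top B_i$ and $\bar A_1=\bar B_1^\top\bar B_1$, so that $A_1\preceq\bar A_1=I-A_2$. We must show that
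$$M(O)=I+\rho\big(B_1^\top OB_2+B_2^\top O^\top B_1\big)$$
is PSD with high probability.

**Step 1: A fixed point.** Let $\mathcal T=\{\sigma\in\mathbb R_+^2:\sigma_1/\kappa+\sigma_2\le\beta''\}$. On $\mathcal T$,
$$\sigma_1+\sigma_2+2\sqrt{(1-r)\sigma_1\sigma_2}<r.\tag{10}$$
Indeed, the left side is a quadratic form in $(\sqrt{\sigma_1/\kappa},\sqrt{\sigma_2})$. Its largest eigenvalue is below $r/\beta''$, because $r>\beta''$ and
$$(r-\kappa\beta'')(r-\beta'')-\kappa(1-r)\beta''^2=r\big(r-\beta''-\kappa\beta''+\kappa\beta''^2\big)>0 .$$

By (10), the equation $(\sigma_1+h)(\sigma_2+h)=rh(1+h)$ has two distinct nonnegative roots. Let $h$ be the smaller one, and define
$$\pi_i=\sigma_i+h,\qquad\theta_1=\frac{\pi_2}{r(1+h)},\qquad\theta_2=\frac{\pi_1}{r(1+h)}.$$
These functions are continuous on $\mathcal T$ and satisfy
$$\pi_i\theta_i=h,\qquad\sigma_i=(1-\theta_i)\pi_i,\qquad\pi_1+\pi_2<r(1+2h).\tag{11}$$
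If $\sigma_1>0$, then $\theta_1<1$ by (11). If $\sigma_1=0$, then $h=0$ and $\theta_1=\sigma_2/r<1$. The same holds for $\theta_2$, so compactness gives $\theta_i\le1-c$. Consequently,
$$\Lambda:=I-\theta_1A_1-\theta_2A_2\ \succeq\ \Lambda_0:=(1-\theta_1)\bar A_1+(1-\theta_2)A_2\ \succeq\ cI .$$

The trace $\operatorname{tr}(A_1\Lambda_0^{-1})$ is a sum of bounded numbers indexed by $J$. Apply Hoeffding's inequality for sampling without replacement on a finite net of $\mathcal T$. With probability $1-e^{-cm}$, throughout $\mathcal T$,
$$\operatorname{tr}(A_1\Lambda_0^{-1})\le\kappa\operatorname{tr}(\bar A_1\Lambda_0^{-1})+\kappa(\beta''-\beta')m .$$
Fix such a $J$. The continuous map $\sigma\mapsto\big((1-\theta_i)\operatorname{tr}(A_i\Lambda^{-1})/m\big)_{i=1,2}$ sends $\mathcal T$ into itself, because $\operatorname{tr}(\Lambda_0\Lambda_0^{-1})\le\beta'm$. Brouwer's theorem gives a point at which
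$$\pi_i=\operatorname{tr}(A_i\Lambda^{-1})/m,\qquad i=1,2.\tag{12}$$
We work at this point from now on.

**Step 2: Stability.** Put $x(z)=(z^\top A_1z,z^\top A_2z)/m$. Laplace's method for one coordinate of a uniform unit vector gives, uniformly for bounded $x(z)$,
$$\mathbb E_Oe^{-z^\top M(O)z/2}=e^{-\|z\|^2/2+m\Phi(x(z))+o(m)},\tag{13}$$
where
$$\Phi(x)=\max_{|y|<1}\Big\{y\sqrt{x_1x_2/r}+\tfrac12\log(1-y^2)\Big\}=h(x)-\tfrac12\log(1+h(x)).$$
Here $h(x)\ge0$ solves $rh(x)(1+h(x))=x_1x_2$. The function $\Phi$ is smooth up to the axes, and $2\nabla\Phi(\pi)=\theta$.

Let $E=\operatorname{diag}(\pi_i/(1-\theta_i))$. If $\pi_1\pi_2>0$, differentiation gives, with $v=(1/\pi_1,1/\pi_2)^\top$,
$$E^{-1}-2\nabla^2\Phi(\pi)=\operatorname{diag}(v)-\frac{h(1+h)}{1+2h}\,vv^\top .$$
This matrix is positive definite by the last inequality in (11). If $\pi_1\pi_2=0$, then $E^{1/2}\nabla^2\Phi(\pi)E^{1/2}=0$, since $\Phi$ vanishes on the axes. By compactness of $\mathcal T$, there is a constant $\varepsilon_0>0$ such that
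$$2\nabla^2\Phi(\pi)\preceq(1-\varepsilon_0)E_0^{-1},\qquad E_0=E+\varepsilon_0I.\tag{14}$$

Let $z\sim N(0,\Lambda^{-1})$ and $y=x(z)-\pi$. By (12), $\mathbb Ey=0$. For small $\zeta\in\mathbb R^2$,
$$\log\mathbb Ee^{m\zeta^\top y}=m\big(\zeta^\top\Gamma\zeta+O(\|\zeta\|^3)\big),\qquad\Gamma_{ij}=\operatorname{tr}(A_i\Lambda^{-1}A_j\Lambda^{-1})/m\ge0 .$$
Since $\sum_j(1-\theta_j)A_j\preceq\Lambda$, we have $\sum_j\Gamma_{ij}(1-\theta_j)\le\pi_i$. The Schur test gives $\Gamma\preceq E$. For small $\eta>0$ and $\|y_0\|\le2\eta$, Chernoff's bound with $\zeta=E_0^{-1}y_0/2$ yields
$$\Pr(\|y-y_0\|\le\eta^2)\le\exp\big(-m\,y_0^\top E_0^{-1}y_0/4+O(m\eta^3)\big).\tag{15}$$

**Step 3: The boundary contribution.** Up to a constant factor and $e^{o(m)}$, the right side of (13) is the density of $N(0,\Lambda^{-1})$ multiplied by
$$\exp\big(m\,y^\top\nabla^2\Phi(\pi)y/2+O(m\|y\|^3)\big).$$
Fix $\eta$ small, and then fix $R$ large. This weighted Gaussian measure has the following properties.

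- The region $\eta\le\|y\|\le2\eta$ has mass at most $e^{-cm}$, by (14), (15), and a finite cover.
- The region $\|y\|\le2\eta$, $\|z\|^2\ge Rm$ has mass at most $e^{-cm}$, since $\Lambda\succeq cI$.
- The region $\|y\|\le\eta$, $\|z\|^2\le Rm$ has mass at least $e^{-o(m)}$, since $\mathbb E\|y\|^2=O(1/m)$.

Choose a smooth cutoff $\chi(z)\in[0,1]$ that equals one on the last region and vanishes unless $\|y\|\le2\eta$ and $\|z\|^2\le2Rm$. For large $m$, we can take $\|\nabla\chi\|\le1$. Define
$$\mathcal Z(O)=\int\chi\,e^{-z^\top M(O)z/2}\,dz,\qquad\mathcal Z'(O)=\int\|\nabla\chi\|\,e^{-z^\top M(O)z/2}\,dz .$$
Then $\mathbb E\mathcal Z'\le e^{-2c_2m}\,\mathbb E\mathcal Z$ for a constant $c_2>0$. Call $O$ *good* if $\mathcal Z'(O)\le e^{-c_2m}\mathcal Z(O)$. Let $\Pr^*$ have density $\mathcal Z/\mathbb E\mathcal Z$ with respect to Haar measure. Under $\Pr^*$, the matrix $O$ is good with probability at least $1-e^{-c_2m}$.

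Let $O$ be good and put $\varepsilon_1=c_2/(2R)$. For $e\in\{0,\varepsilon_1\}$, let $S_e$ be the second-moment matrix of the probability density proportional to $\chi\exp(-z^\top(M(O)-eI)z/2)$. Integration by parts gives
$$\|(M(O)-eI)S_e-I\|\le\sqrt{2Rm}\,\exp(\varepsilon_1Rm)\,\mathcal Z'(O)/\mathcal Z(O)=o(1).$$
Testing on eigenvectors of $M(O)$ with $e=\varepsilon_1$ shows that $M(O)\succ\varepsilon_1I$. Taking $e=0$ then gives $\|S_0\|=O(1)$.

**Step 4: Return to Haar measure.** Sample $(O,z)$ with density proportional to $\chi(z)e^{-z^\top M(O)z/2}$, so that $O\sim\Pr^*$. Given $z$, this density depends on $O$ only through $OB_2z$. Rotate that vector, within a two-dimensional plane, to an independent uniform vector of the same length. Applying this rotation to $O$ produces a Haar-distributed matrix $O'$ with $\operatorname{rank}(O'-O)\le2$.

The nuclear norm of $M(O')-M(O)$ is bounded by a constant. If $O$ is good, Jensen's inequality gives
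$$\log\mathcal Z(O')-\log\mathcal Z(O)\ge-\tfrac12\big(M(O')-M(O)\big)\bullet S_0\ge-O(1).$$
Also, $\Pr^*(\mathcal Z<\mathbb E\mathcal Z/4)\le1/4$. Hence $\mathcal Z\ge c\,\mathbb E\mathcal Z$ on a set of Haar measure at least $1/2$. The matrices in this set that are not good have Haar measure at most $e^{-c_2m}/c$.

It follows that $\lambda_{\min}(M(O))>\varepsilon_1$ with Haar probability at least $1/3$. This eigenvalue is $2\rho$-Lipschitz in the Frobenius norm. Lipschitz concentration on $SO(m)$ (Meckes 2019) gives $\Pr(\lambda_{\min}(M(O))<0)\le e^{-cm}$. □

### B.2. Proof of Proposition 2

We isolate a few functions and directions that carry large weight in the derivatives of $V$. Up to a small error, $\mathcal Q$ then becomes a square plus a term covered by Lemma 3.

Let $\mathcal P$ be the space of $\mathbb R^b$-valued polynomials of degree at most $D$, with the Gaussian inner product. Let $(f_a)$ be an orthonormal basis of $V$. Gradients lie in $\mathcal P\otimes\mathbb R^n$, and $C$ acts on the second factor. Hermite expansion gives $\|\nabla^jf\|^2\le D^j\|f\|^2$.

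The adjoint of $\partial_i$ is $\delta_i=g_i-\partial_i$, and we write $\delta u=\sum_i\delta_iu_i$. The relation $\partial_i\delta_j-\delta_j\partial_i=\mathbf 1_{i=j}$ gives
$$\langle\delta u,\delta v\rangle=\langle u,v\rangle+\{u,v\},\qquad\{u,v\}:=\sum_{i,j}\langle\partial_iu_j,\partial_jv_i\rangle.\tag{16}$$

Write $X\lesssim m^a$ if $\|X\|_{2jp}\le O_j\big((pdD)^{C_*}m^a\big)$ for every fixed integer $j\ge1$, with an absolute exponent $C_*$. Such bounds multiply, by Hölder's inequality. Unless $f$ is declared fixed, a bound involving $f$ includes the supremum over unit $f\in V$.

Call a quantity *negligible* if it is $\lesssim m^{-0.05}$, and write $\approx$ for equality up to a negligible quantity. For a sufficiently small absolute $c_1$, all the negligible quantities below are $o(1)$ in $L^p$.

**Step 1: Concentration tools.** Theorem 1.1 of Huang and Tropp (2021) concerns the uniform measure on a compact submanifold with Ricci curvature at least $\varrho>0$. For a smooth symmetric matrix function $M$ and even $r$, it states that
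$$\big(\mathbb E\operatorname{tr}(M-\mathbb EM)^r\big)^{1/r}\le\sqrt{\frac{r-1}\varrho}\,\Big(\mathbb E\operatorname{tr}\Big(\sum_e(\partial_eM)^2\Big)^{r/2}\Big)^{1/r},$$
where $e$ runs over an orthonormal tangent basis. For $SO(m)$, we can take $\varrho=(m-2)/4$.

Let $M$ be polynomial in $C$, with values in linear maps whose domain or codomain has dimension at most $m$. Put $M_{ij}=\partial M/\partial C_{ij}$. Condition on $J$ and apply the theorem to the symmetric dilation of $M$. The map $O\mapsto C$ multiplies Frobenius norms by $\rho\sqrt{2d}$, and the matrix on the right has rank $m^{O(1)}$. Hence, for even $r\ge\log m$,
$$\|M-\mathbb E_OM\|_r\le O\big(\sqrt{rd/m}\big)\,\Big\|\max\Big\{\big\|\textstyle\sum M_{ij}M_{ij}^*\big\|,\big\|\sum M_{ij}^*M_{ij}\big\|\Big\}^{1/2}\Big\|_r.\tag{17}$$
Linear functions of $C$ have mean zero. We use two consequences of (17).

(a) Let $M$ be vector-valued and homogeneous of degree $j\in\{1,2\}$ in $C$. If its coefficients have total squared norm at most $\Gamma^2$, then $\|M-\mathbb E_OM\|\lesssim m^{-j/2}\Gamma$. For $j=2$, apply (17) to $M$ and then to its derivative.

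(b) For a linear map $Y$ into $\mathcal E\otimes\mathbb R^n$, with $\mathcal E$ Euclidean, define $R_Y=\sum_{e,i}(Ye)_i(Ye)_i^*$ on $\mathcal E$. Here $e$ runs over an orthonormal basis of the domain. For two such maps, one with domain of dimension at most $m$,
$$\|Y^*CY'\|\lesssim m^{-1/2}\big(\|Y\|\,\|R_{Y'}\|^{1/2}+\|Y'\|\,\|R_Y\|^{1/2}\big).$$

**Step 2: Heavy functions and directions.** On $\mathcal P$, define
$$R_1=\sum_{a,i}(\partial_if_a)(\partial_if_a)^*,\qquad R_2=\sum_{a,i,j}(\partial_i\partial_jf_a)(\partial_i\partial_jf_a)^*.$$
Let $\mathcal H$ be spanned by the eigenvectors of $R_1+R_2$ with eigenvalue above $m^{0.9}$, and let $\mathsf P$ be the projection onto $\mathcal H$. Since $\operatorname{tr}(R_1+R_2)\le2bD^2$, we have $n_1:=\dim\mathcal H\lesssim m^{0.1}$.

Let $h$ range over an orthonormal basis of $\mathcal P$ adapted to $\mathcal H$, and put $T_h(f)=\langle h,\nabla^2f\rangle\in\mathbb R^{n\times n}$. The PSD matrix
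$$\sum_{h\in\mathcal H}\big(\langle\partial_ih,\partial_jh\rangle\big)_{ij}+\frac1m\sum_{h\in\mathcal H}\sum_aT_h(f_a)^2\tag{18}$$
has trace at most $n_1D+D^2$. Let $\mathcal W$ be spanned by its eigenvectors with eigenvalue above $m^{-0.3}$, and let $\Pi$ be the projection onto $\mathcal W$. Then $\dim\mathcal W\lesssim m^{0.4}$. Neither $\mathcal H$ nor $\mathcal W$ depends on $\omega$.

For $f\in V$, define
$$\eta=\mathsf P\Delta f,\qquad v=\mathsf P\Pi^\perp\nabla f,\qquad\bar u=\Pi C\Pi^\perp\nabla f,\qquad u=\mathsf P\bar u=\Pi Cv .$$
Applying (b) with the inclusion of $\mathcal E\otimes\mathcal W$ gives
$$\|\Pi CY\|\lesssim m^{-1/2}\big(m^{0.2}\|Y\|+\|R_Y\|^{1/2}\big).\tag{19}$$
Use (19) with the inclusion of $\mathcal W$ and with $Y=\mathsf P^\perp\Pi^\perp\nabla|_V$. Use (17) with $\mathsf P^\perp\Delta|_V$. We obtain
$$\|\Pi C\Pi\|\approx0,\qquad\|\bar u-u\|\approx0,\qquad\|\Delta f-\eta\|\approx0.\tag{20}$$

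Let $v'\in\mathcal H\otimes\mathcal W^\perp$, $u'\in\mathcal H\otimes\mathbb R^n$, and $\eta'\in\mathcal H$. In terms of the coefficient vectors $v'_h,u'_h\in\mathbb R^n$ and directional derivatives,
$$\{v',u'\}=\sum_{h,h'\in\mathcal H}\langle\partial_{u'_{h'}}h,\partial_{v'_h}h'\rangle,\qquad\langle v',\nabla\eta'\rangle=\sum_{h\in\mathcal H}\langle h,\partial_{v'_h}\eta'\rangle .$$
By (18), $\sum_{h\in\mathcal H}\|\partial_eh\|^2\le m^{-0.3}\|e\|^2$ for $e\perp\mathcal W$. Cauchy–Schwarz therefore gives
$$|\{v',u'\}|\le m^{-0.15}\sqrt{n_1D}\,\|v'\|\|u'\|,\qquad|\langle v',\nabla\eta'\rangle|\le m^{-0.15}\sqrt{n_1}\,\|v'\|\|\eta'\|.\tag{21}$$
In particular, $\|v\|^2=\langle f,\delta v\rangle\le\|\delta v\|\le2\|v\|$ for unit $f$. Thus $\|v\|$ and $\|u\|$ are $O(1)$.

We also need a bound on $\eta$ that tracks $D$. For a unit $h\in\mathcal P$, let $\mathcal A$ map a symmetric matrix $T$ to $\sum T_{ij}\delta_i\delta_jh$. The commutation relation gives
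$$\|\mathcal AT\|^2=2\|T\|_F^2+4\|T\nabla h\|^2+\|T\bullet\nabla^2h\|^2 .$$
The first two terms sum to at most $(2+4D)\|T\|_F^2$. The last is a quadratic form of trace at most $D^2$. Now $\langle h,R_2h\rangle=\sum_a\|\mathcal A^*f_a\|^2$ is at most the sum of the $b$ largest eigenvalues of $\mathcal A^*\mathcal A$. Hence $\|R_2\|\le b(2+4D)+D^2=O(mD)$. Applying (17) to $\Delta|_V$ yields
$$\Big\|\sup_{\|f\|=1}\|\Delta f\|\Big\|_{2jp}=O_j\big(\sqrt{pdD}\big).\tag{22}$$

**Step 3: Second-order terms.** Put $\mathcal B(f)=\frac12\sum_h\operatorname{tr}\big((T_h(f)C)^2\big)$, with the sum over the whole basis of $\mathcal P$. The product rule gives
$$\mathcal Q(f)=\|f\|^2+2\langle f,\Delta f\rangle+\langle\nabla f,C\nabla f\rangle+(1-\mathbb E_O)\Big[\langle\Delta^2f,f\rangle+\|\Delta f\|^2+2\langle\nabla\Delta f,C\nabla f\rangle+\mathcal B(f)\Big].$$

The matrix $(\langle\Delta^2f_a,f_{a'}\rangle)$ has coefficients of total squared norm at most $bD^4$. By (a), its centered version is negligible, even in Frobenius norm.

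For each fixed unit $f$, (a) gives $\|\Delta f\|\lesssim m^{-1/2}$ and $\|\bar u\|\lesssim m^{-0.3}$, uniformly in $J$. The means of $\|\Delta f\|^2$, $\langle\nabla\Delta f,C\nabla f\rangle$, and $\{\bar u,\bar u\}$ are therefore negligible.

We next prove
$$(1-\mathbb E_O)\big[\mathcal B(f)-\{\bar u,\bar u\}\big]\approx0,\qquad\text{where}\quad\{\bar u,\bar u\}=\sum_h\operatorname{tr}\big((\Pi T_h(f)\Pi^\perp C)^2\big).\tag{23}$$

First consider the terms with $h\perp\mathcal H$. In either sum, they define a matrix in the basis $(f_a)$ whose coefficients have total squared norm at most
$$\|\mathsf P^\perp R_2\mathsf P^\perp\|_F^2\le m^{0.9}bD^2 .$$
By (a), their centered contribution is negligible.

For $h\in\mathcal H$, write $T_h=T_h^0+T_h^1+(T_h^1)^\top+\Pi T_h\Pi$, where $T_h^0=\Pi^\perp T_h\Pi^\perp$ and $T_h^1=\Pi T_h\Pi^\perp$. Consider $Yf=(T_h^0(f))_{h\in\mathcal H}$, with $\mathcal E=\mathcal H\otimes\mathbb R^n$. For $z=(z_h)\in\mathcal E$, (18) gives
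$$\langle z,R_Yz\rangle=\sum_a\Big\|\sum_{h\in\mathcal H}T_h^0(f_a)z_h\Big\|^2\le n_1m^{0.7}\|z\|^2 .$$
Thus $\|R_Y\|\lesssim m^{0.8}$, and $(\Pi CT_h^0(f))_h$ is negligible by (19).

Expand $\frac12\sum_{h\in\mathcal H}\operatorname{tr}((T_hC)^2)$. Every term contains a negligible factor $\Pi C\Pi$, $\Pi CT_h^0$, or $T_h^0C\Pi$, except for
$$\sum_{h\in\mathcal H}\operatorname{tr}\big((T_h^1C)^2\big)+\frac12\sum_{h\in\mathcal H}\operatorname{tr}\big((T_h^0C)^2\big).$$
The first sum is the $\mathcal H$-part of $\{\bar u,\bar u\}$. For the matrix of the second sum, the maximum in (17) is at most
$$\sup_{\|f\|=1}\sum_a\Big\|\sum_{h\in\mathcal H}T_h^0(f_a)\,C\,T_h^0(f)\Big\|_F^2\le\rho^2D^2\|R_Y\|\lesssim m^{0.8}.$$
Its centered version is therefore negligible, which proves (23).

Combining these estimates with (20) and (22), we obtain
$$\mathcal Q(f)\approx\|f+\eta\|^2+\langle\nabla(f+2\eta),C\nabla f\rangle+\{u,u\}.\tag{24}$$

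**Step 4: First-order terms.** Apply (b) to $\mathsf P^\perp\nabla$ on $V$ and on $\mathcal H$. The corresponding operators $R_Y$ have norms at most $m^{0.9}$ and $n_1D$. We may therefore apply $\mathsf P$ to both gradients in (24), with negligible error.

By (21), $\Pi^\perp\mathsf P\nabla\eta$ is negligible. By (20), so are the terms containing $\Pi C\Pi$. What remains is
$$\langle\nabla(f+2\eta),C\nabla f\rangle\approx\langle v,Cv\rangle+2\langle\nabla(f+\eta),u\rangle .$$
Using (16), we arrive at
$$\mathcal Q(f)\approx\|f+\eta+\delta u\|^2-\|u\|^2+\langle v,Cv\rangle.\tag{25}$$
We have $\|\delta u\|^2\le(D+1)\|u\|^2=O(D)$. Together with (22), this proves the bound on $\lambda_{\max}$.

**Step 5: Completing the square.** By (16), (21), and $u\perp v$,
$$\langle f+\eta+\delta u,\delta v\rangle\approx\|v\|^2\approx\|\delta v\|^2 .$$
Also, $\langle u,Cv\rangle=\|u\|^2$ and $\langle u,Cu\rangle\approx0$. With $\zeta=v-u$, (25) becomes
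$$\mathcal Q(f)\approx\|f+\eta-\delta\zeta\|^2+\sum_{h\in\mathcal H}\zeta_h^\top(I+C)\zeta_h.\tag{26}$$

For every $f$ and $\omega$, the vector $\zeta_h$ lies in the fixed subspace
$$\mathcal W+\{\langle h,\nabla f'\rangle:f'\in V\}\subseteq\mathbb R^{K+m}\otimes\mathbb R^d .$$
This subspace has dimension at most $b+o(m)\le\beta'm$. So do its $d$ coordinate projections onto $\mathbb R^{K+m}$.

Apply Lemma 3 to these $n_1d$ subspaces. Except with probability $n_1de^{-cm}$, the last sum in (26) is nonnegative for all $f\in V$. It is always $O(1)$ for unit $f$, and $(n_1de^{-cm})^{1/p}=o(1)$. Hence $\|(\lambda_{\min})_-\|_p=o(1)$. □
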